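# Extremal Tree-Structures for Random And/Or Trees in the Generalised and Quotient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a binary tree whose internal nodes carry the connectives and/or, and label its $n$ leaves with independent uniform literals on $k$ variables. If the tree and its connectives may be chosen freely, how likely can a given Boolean function be?

For a uniformly random tree, Genitrini and Mailler proved that a fixed function $f$ of complexity $L(f)$ has probability of order $k^{-L(f)-1}$. We prove that, for fixed non-constant $f$ and $n,k\to\infty$ at any relative speed, the maximum over all trees is asymptotic to
$$m(f)\,\bigl(1-e^{-n^2/4k}\bigr)\,(2k)^{-L(f)},$$
where $m(f)$ is an explicit integer. We solve the same extremal problem in their quotient model.

We also let the function vary. If $f$ has $E(f)$ essential variables and $1\le L(f)\le k^{1/10}$, every tree gives it probability at most $(1+o(1))(E(f)/k)^{L(f)}$. A weaker bound holds for arbitrary connectives.

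## 1. Introduction

A recurring finding of quantitative logics is that random expressions prefer simple functions. Lefmann and Savický [10] made this precise for the Catalan model, where a large and/or tree on $k$ variables is drawn uniformly. They placed the limiting probability of $f$ between $\exp(-c_1L(f)\ln k)$ and $\exp(-c_2L(f)/k^3)$, and Chauvin et al. [3] replaced $k^3$ by $k^2$. Kozik [9] then showed, by his pattern theory, that the true order for fixed $f$ is $k^{-L(f)-1}$.

Genitrini and Mailler [7] extended Kozik's theorem to a number of variables growing with the size of the tree, by separating the tree-structure from the leaf-labelling. They also introduced a quotient model, in which expressions are considered up to renaming of the variables. There the complexity is replaced by the multiplicity $L(f)-E(f)$. Their conclusion asks about other distributions on trees and other logical systems.

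The exponent $L(f)+1$ has been found in several other models: associative and commutative trees [6], and, by Broutin and Mailler [2], trees whose local limit has one end and satisfies moment conditions. Other shapes behave very differently. For fixed $k$, large random binary search trees compute a constant with probability tending to one [4].

Each of these results needs information on the shape. For an arbitrary tree, the only bound we are aware of comes from the symmetry between the variables, an argument used in [2] for Catalan trees. It gives $O(k^{-E(f)})$, which does not involve the complexity. The gap can be large: $L(f)\ge E(f)^2$ for parity functions [8]. One could therefore hope that a well-designed large tree makes some complex function far more likely than the Catalan tree does.

This paper shows that no such tree exists. Changing the tree-structure can lower the exponents of [7] by exactly one, for every fixed non-constant function, and we find the optimal constants. Since an arbitrary tree has no generating function to analyse, we replace pattern theory by a Fourier-analytic lemma and a combinatorial argument on the tree.

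Section 2 sets up the models and Section 3 states the results. Section 4 shows that a function of few variables is almost always determined by a few leaves. Section 5 shows that there are very few candidates for these leaves. Section 6 deduces the theorems.

## 2. Description of the models

### 2.1 Basic definitions

We identify true and false with $1$ and $-1$. A **tree-structure** is a finite binary plane tree whose internal nodes are labelled by $\land$ or $\lor$. Its **size** is its number of leaves. Once the leaves are labelled by literals $\pm x_j$, it computes a Boolean function.

The **complexity** $L(f)$ is the least size of a labelled tree computing $f$, and is $0$ for constants. We write $E(f)$ for the number of **essential** variables of $f$, those on which it depends. The **multiplicity** is $R(f)=L(f)-E(f)$, and $f$ is **read-once** if $R(f)=0$. The number of **repetitions** of a set of labelled leaves is its cardinality minus the number of distinct variables it carries.

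### 2.2 The generalised model

Fix a tree-structure $t$. In model (G), its leaves receive independent uniform labels from $\{\pm x_1,\dots,\pm x_k\}$. We denote by $F$ the function computed and by $\mathbb P_{t,k}$ the probability measure.

For non-constant $f$, let $m(f)$ be the maximum, over tree-structures of size $L(f)$, of the number of labellings that compute $f$. For example, $m(x_1\land\dots\land x_L)=L!$.

### 2.3 The quotient model

Two labellings, or two functions, are **equivalent** if they differ by permuting the variables and negating some of them. The class of $f$ is denoted by $\langle f\rangle$. The labellings of $n$ leaves with at most $k$ variables form
$$\mathrm{Lab}_{n,k}=\sum_{p\le k}{n\brace p}2^{n-p}$$
classes. In model (E), one of these classes is drawn uniformly, and we write $\mathbb P^{(E)}_{t,k}\langle f\rangle$ for the probability that $t$ then computes $\langle f\rangle$.

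Let $m\langle f\rangle$ be the maximum, over tree-structures of size $L(f)$, of the number of classes of labellings that compute $\langle f\rangle$.

Averaging uniformly over the tree-structures of size $n$ gives the two models of [7].

## 3. Main results and discussion

**Theorem 1 (Model (G)).** *Let $f$ be a fixed non-constant function and let $k_n\to\infty$. As $n\to\infty$,*
$$\max_{|t|=n}\mathbb P_{t,k_n}(F=f)\sim m(f)\,\bigl(1-e^{-n^2/(4k_n)}\bigr)\left(\frac1{2k_n}\right)^{L(f)}.$$

**Theorem 2 (Model (E)).** *Under the same assumptions,*
$$\max_{|t|=n}\mathbb P^{(E)}_{t,k_n}\langle f\rangle\sim m\langle f\rangle\,\frac{\mathrm{Lab}_{n-R(f),k_n}}{\mathrm{Lab}_{n,k_n}}.$$

For increasing $(k_n)$, the last ratio is evaluated in [7, Proposition 2]. It is asymptotic to $(2k_n)^{-R(f)}$ when $k_n$ stays below a threshold $M_n\sim n/\ln n$, and to $(\ln n/2n)^{R(f)}$ when $k_n$ stays above it.

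The Catalan exponents are $L(f)+1$ and $R(f)+1$. In model (G), the best tree therefore improves on the Catalan tree by a factor of order $\min(n^2,k_n)$, whatever the function. In both models, an asymptotically optimal tree is the disjunction of a minimal tree and one long conjunction.

The next theorem lets the function grow with $k$. Its second part says that a tree of any size produces multiplicity no more often, asymptotically, than the birthday bound allows for $L$ leaves.

**Theorem 3 (Uniform bounds).** *There is an absolute constant $c$ such that the following bounds hold for every tree-structure $t$ and all integers $k,L$ with $1\le L\le k^{1/10}$.*

*(i) If $L(f)=L$, then*
$$\mathbb P_{t,k}(F=f)\le(1+ck^{-1/15})\left(\frac{E(f)}k\right)^{L}.$$

*(ii) If $1\le R<L$, then*
$$\mathbb P_{t,k}\bigl(L(F)\ge L,\ E(F)\le L-R\bigr)\le(1+ck^{-1/15})\,\frac1{R!}\left(\frac{L^2}{2k}\right)^R.$$

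*Within this range, some tree-structure attains (ii) up to a factor $1-o(1)$ when $L\to\infty$ through multiples of $4$ and $R^2=o(L)$.*

Bound (i) cannot be improved by more than a constant in the base, since a conjunction of $L$ leaves computes $x_1\land\dots\land x_L$ with probability $L!/(2k)^L$.

Finally, let $\Omega$ be any set of Boolean connectives, of any arities. Let $L_\Omega(f)$ be the least number of literal leaves in a formula over $\Omega$ computing $f$, where constant leaves are allowed and not counted.

**Theorem 4 (Arbitrary connectives).** *There is an absolute constant $c$ such that, for every $\Omega$, every finite tree $t$ with connectives in $\Omega$, and all integers $1\le R\le\ell\le k^{1/10}$,*
$$\mathbb P_{t,k}\bigl(E(F)\le\ell,\ L_\Omega(F)\ge E(F)+R\bigr)\le\left(\frac{c\,\ell^4}{k}\right)^R.$$

By symmetry between the variables, a fixed function with $L_\Omega(f)<\infty$ thus has probability $O(k^{-L_\Omega(f)})$, uniformly in $t$.

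All these upper bounds pass to random tree-structures that are independent of the leaf-labels. They apply, for instance, to binary search trees and to random $K$-SAT formulas with independent literals, at any density. As $k\to\infty$, the only fixed classes that can keep a positive probability in such a model are the constant and the read-once ones.

The exponent $L(f)$ is also attained when the connectives are required to be uniformly random. Join the shape of a minimal tree to a complete binary tree. For fixed $k$, the latter computes false with probability tending to $1/2$ as its height grows [2, Theorem 2.1].

## 4. The analytic key point: small certificates

Throughout Sections 4 and 5, $k$ exceeds a sufficiently large absolute constant, and $\ell$ is an integer with $1\le\ell\le k^{1/10}$. We set
$$s=24\ell,\qquad\theta=k^{-1/6},\qquad\eta=\theta^s=k^{-4\ell},\qquad\delta=8^{-s^2}\eta .$$

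No tree is needed in this section. Let $g:\{\pm1\}^V\to\{\pm1\}$ be any function of finitely many inputs. Give the inputs independent uniform labels $\lambda_i=\sigma_ix_{\pi(i)}$, and put $F(x)=g(\lambda(x))$. We write $\lambda_U$ for the labels of a set $U\subseteq V$.

**Definition 1.** A set $U\subseteq V$ is a **certificate** if, for every $x\in\{\pm1\}^k$,
$$\mathbb P_z\bigl(g(\lambda_U(x),z)\ne F(x)\bigr)\le\delta,$$
where $z$ is uniform on $\{\pm1\}^{V\setminus U}$. The set $V$ is always a certificate. We denote by $N$ the least size of a certificate.

**Proposition 1.** *Let $\Gamma$ be a set of at most $\ell$ variables, and let $\mathcal J_\Gamma$ be the event that $F$ depends only on $\Gamma$. For every $U\subseteq V$, every value of $\lambda_U$, and every integer $m\le s$,*
$$\mathbb P(\mathcal J_\Gamma,\ N\ge m\mid\lambda_U)\le3\,\theta^{\,m-|U|}.$$

We use the hypercontractive inequality [11, Chapter 9]. For a real function $h(z)=\sum_T\hat h(T)z^T$ on a cube, where $z^T=\prod_{i\in T}z_i$, it states that
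$$\|h\|_q^2\le\sum_T(q-1)^{|T|}\hat h(T)^2\quad(q\ge2),\qquad\sum_T\rho^{|T|}\hat h(T)^2\le\|h\|_{1+\rho}^2\quad(0\le\rho\le1).\tag{1}$$
Suppose that $h=\mathbf 1_A/\alpha$, where $A$ has density $\alpha\ge e^{-D}$. Then $\|h\|_{1+\rho}^2\le e^{2\rho D}$, and the choice $\rho=d/D$ gives the usual level-$d$ inequality
$$\sum_{|T|=d}\hat h(T)^2\le(e^2D/d)^d\qquad(1\le d\le D).\tag{2}$$

The following lemma covers the event that the points $\lambda(x)$ miss a dense set by a weighted family of coincidences between labels. It is a fractional cover in the sense of Talagrand [13], up to a small exceptional event.

**Lemma 1.** *Let $A\subseteq\{\pm1\}^V$ have density $\alpha\ge\delta$. Let $a$ be an assignment of a set $B$ of at most $2s$ variables, and let $y$ range over the assignments of the other variables. Call $T\subseteq V$ **absorbed** if each variable outside $B$ occurs an even number of times on $T$.*

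*There are non-random weights $v(T)\ge0$, indexed by the non-empty sets $T\subseteq V$, such that:*

*(i) $\sum_Tv(T)\,\theta^{-|T|}\,\mathbb P(T\text{ absorbed})\le1/4$;*

*(ii) outside an event of probability at most $\eta/2$, if $\lambda(a,y)\notin A$ for all $y$, then $\sum_{T\text{ absorbed}}v(T)\ge1$.*

*Proof.* Put $h=\mathbf 1_A/\alpha$, $D=\ln(1/\delta)$ and $q=\log_2(4/\eta)$. Define
$$v(T)=16\,q^{|T|}\hat h(T)^2\quad\text{if }1\le|T|\le D,$$
and $v(T)=0$ otherwise.

(i) Let $\xi=k^{-1}\bigl(|B|+\sum_{j\notin B}y_j\bigr)$ with $y$ uniform, so that $|\xi|\le1$. Expanding the power shows that a set of size $d$ is absorbed with probability $\mathbb E\,\xi^d$. By (1) and $|B|\le\sqrt k$, we have, for all real $d\ge1$,
$$\|\xi\|_d\le|B|/k+\sqrt{d/k}\le2\sqrt{d/k}.$$
Together with (2), this bounds the sum in (i) by
$$16\sum_{d\ge1}\left(\frac{2e^2qD}{\theta\sqrt k}\right)^d.$$
Now $qD=O(\ell^3\ln^2k)=O(k^{3/10}\ln^2k)$, whereas $\theta\sqrt k=k^{1/3}$. This proves (i) for large $k$.

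(ii) Averaging over $y$ gives
$$Z:=\mathbb E_y\,h(\lambda(a,y))=1+\sum_{\emptyset\ne T\text{ absorbed}}\pm\,\hat h(T)\,\sigma^T.$$
The signs $\pm$ and the family of absorbed sets are determined by $\pi$ and $a$, so they are independent of $\sigma$. Write $Z=1+Z_1+Z_2$, where $Z_1$ collects the terms with $|T|\le D$.

By orthogonality of the monomials $\sigma^T$,
$$\mathbb E Z_2^2\le\|h\|_2^2\;\mathbb E|\xi|^D\le e^D(4D/k)^{D/2}\le\delta .$$
Hence $\mathbb P(|Z_2|\ge1/2)\le4\delta\le\eta/4$.

Next, condition on any $\pi$ for which $\sum_{T\text{ absorbed}}v(T)<1$. Inequality (1), applied in the variables $\sigma$, gives $\|Z_1\|_q\le1/4$. So $|Z_1|\ge1/2$ has conditional probability at most $2^{-q}=\eta/4$.

If all the points $\lambda(a,y)$ miss $A$, then $Z=0$, so one of $|Z_1|$, $|Z_2|$ is at least $1/2$. This proves (ii). ∎

*Proof of Proposition 1.* Since $\eta\le\theta^{m-|U|}$, it suffices to prove the bound $\theta^{m-|U|}+2\eta$. We use induction on $m-|U|$. The bound is trivial when $|U|\ge m$.

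Assume $|U|<m$. Let $B$ consist of $\Gamma$ and the variables occurring on $U$, so that $|B|\le2s$. For an assignment $a$ of $B$, put $g_a(z)=g(\lambda_U(a),z)$.

**First case:** each $g_a$ equals some constant $c(a)$ with probability at least $1-\delta$.

On $\mathcal J_\Gamma$, the set $U$ is a certificate unless $F(a,\mathbf 1)\ne c(a)$ for some $a$. For fixed $a$, the vector $\lambda_{V\setminus U}(a,\mathbf 1)$ is uniform, because the signs $\sigma_i$ are. The probability to be bounded is therefore at most $2^{2s}\delta\le\eta$.

**Second case:** for some $a$, both level sets of $g_a$ have density greater than $\delta$.

On $\mathcal J_\Gamma$, the function $F(a,\cdot)$ is constant, so the points $\lambda_{V\setminus U}(a,y)$ miss one of these two sets. Apply Lemma 1 to both sets, on $V\setminus U$, and let $v$ be the sum of the two weight functions.

Whether $T$ is absorbed is determined by $\lambda_T$. Conditioning on $\lambda_{U\cup T}$ and applying the induction hypothesis to $U\cup T$, we get
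$$\begin{aligned}\mathbb P(\mathcal J_\Gamma,\ N\ge m\mid\lambda_U)&\le\eta+\sum_Tv(T)\,\mathbb P(T\text{ absorbed})\bigl(\theta^{m-|U|-|T|}+2\eta\bigr)\\&\le\eta+\tfrac12\theta^{m-|U|}+\eta .\end{aligned}$$
This completes the induction. ∎

## 5. A substitute for pattern theory: cores

We now take for $g$ the function that a tree-structure $t$ computes from the values of its leaves. Proposition 1 does not say where a small certificate lies, and a union bound over all positions would depend on the size of $t$. This section removes that dependence. As in Kozik's theory [9], we use irrelevant leaves to erase as much of the tree as possible.

Let $C$ be a non-empty set of leaves. The maximal subtrees containing no leaf of $C$ are said to **hang** from $C$. The **controlling** value of a hanging subtree is false if its parent is labelled $\land$, and true if its parent is labelled $\lor$. The other value is **neutral**.

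Deleting the hanging subtrees and suppressing the nodes left with one child yields a tree-structure $t_C$ with leaf set $C$. Given a labelling, we say that $C$ **represents** $f$ if $t_C$ computes $f$ and every variable on $C$ is essential for $f$. This depends only on $\lambda_C$, and it forces $|C|\ge L(f)$.

**Definition 2.** Give the leaves of $t$ independent uniform truth values. A node is **live** if it takes each value with probability at least $2^{-s}$. Let $w(C)$ be the number of subtrees hanging from $C$ whose root is live.

The set $C$ is a **core** if all nodes on the paths from the root to $C$ are live and $|C|+w(C)\le s$.

Cores depend on $t$ and $\ell$, but neither on $k$ nor on the labelling.

**Lemma 2.** *There are at most $\binom{2s}{w}$ cores with $w(C)=w$. In particular, there are at most $4^s$ cores, and at most one has $w(C)=0$.*

*Proof.* Keep only the nodes joined to the root by a path of live nodes, and suppress those left with exactly one child. This gives a binary tree $t^\circ$. A core $C$ is a set of leaves of $t^\circ$, and exactly $w(C)$ subtrees of $t^\circ$ hang from it.

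Traverse $t^\circ$ depth first, turning back at the root of each hanging subtree. The traversal visits $2(|C|+w(C))-1<2s$ nodes. The $w(C)$ steps at which it meets a hanging subtree determine the traversal, and hence $C$. ∎

**Lemma 3.** *Fix a labelling for which $1\le E(F)\le\ell$, and let $U$ be a certificate with $|U|<s$. Then some core $C\subseteq U$ represents $F$ and satisfies $|C|+w(C)\le|U|$.*

*Proof.* Let $X$ be the set of leaves of $U$ that carry essential variables of $F$. Give the leaves of $U\setminus X$ the values they take when all inessential variables are true. Give the leaves outside $U$ independent uniform values $z$, and leave $X$ unevaluated.

Propagate the constants upwards: a node becomes constant if one child is the controlling constant or if both children are constant. Let $S\subseteq X$ be the random set of leaves with no constant ancestor. If $S$ is empty, the root is constant. Otherwise the tree has been reduced to $t_S$.

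Call $z$ *good* if the reduced tree computes $F$. By Definition 1 and a union bound over the assignments of the essential variables, $z$ is good with probability at least $1-2^\ell\delta$.

*Choice of $C$.* Choose $C\subseteq X$ maximising $\mathbb P(S=C)\,4^{-s|C|}$. (Weighted maximal choices of this kind are familiar from sunflower arguments [1].) Some value of $S$ has probability at least $2^{-s}$, so
$$\mathbb P(S=C)\ge2^{-s}4^{-s^2}>2^\ell\delta .$$
Hence $S=C$ for some good $z$. Since $F$ is not constant, $C$ is non-empty and represents $F$.

*Hanging subtrees are rarely controlling.* For a subtree $H$ hanging from $C$, let $\nu_H$ and $\kappa_H$ be the probabilities that it reduces to the neutral and to the controlling constant. Different hanging subtrees behave independently.

We have $S=C$ exactly when all of them reduce to neutral constants, and $S\subseteq C$ whenever all of them reduce to constants. By the maximality of $C$,
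$$\prod_H\left(1+\frac{\kappa_H}{\nu_H}\right)\le\frac{\mathbb P(S\subseteq C)}{\mathbb P(S=C)}\le\sum_{C'\subseteq C}4^{-s|C\setminus C'|}\le(1+4^{-s})^s.$$
Consequently,
$$\sum_H\kappa_H\le2s\,4^{-s}<2^{-s}.\tag{3}$$
If $H$ contains no leaf of $U$, then $\kappa_H$ is the probability that $H$ takes its controlling value on uniform inputs, so its root is not live. Therefore $w(C)\le|U\setminus C|$.

*The paths to $C$ are live.* By (3), for at least half of the vectors $z$, no hanging subtree reduces to its controlling constant. Fix such a $z$ and a value $b\in\{\pm1\}$.

Each hanging subtree that has not become constant can be made neutral, by giving the neutral value to all its leaves in $X$. If the leaves of $C$ are then given the value $b$, every node on the paths from the root to $C$ takes the value $b$.

So for half of the vectors $z$, at least one assignment of the leaves of $U$ has this effect. On uniform inputs, each of these nodes takes the value $b$ with probability at least $2^{-|U|-1}\ge2^{-s}$. ∎

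Let $C_0$ be the core with $w(C_0)=0$. If there is none, we agree that $C_0$ represents no function.

**Proposition 2.** *For every family $\mathcal F$ of non-constant functions with at most $\ell$ essential variables,*
$$\mathbb P(F\in\mathcal F,\ C_0\text{ does not represent }F)\le O(k^{-1/15})\,\max_C\mathbb P(C\text{ represents a member of }\mathcal F)+3k^{-3\ell}.$$
*The maximum is over the non-empty sets of leaves, and the implied constant is absolute.*

*Proof.* Apply Proposition 1 with $U=\emptyset$ and $m=s$, and sum over the sets $\Gamma$ of size $\ell$. This gives
$$\mathbb P(E(F)\le\ell,\ N\ge s)\le3k^{-3\ell}.\tag{4}$$

If $F\in\mathcal F$ and $N<s$, apply Lemma 3 to a smallest certificate. It yields a core $C$ that represents $F$ and satisfies $N\ge|C|+w(C)$.

Now fix a core $C$, and a value of $\lambda_C$ for which $C$ represents some $f\in\mathcal F$. Proposition 1, with $U=C$ and $\Gamma$ the set of essential variables of $f$, gives
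$$\mathbb P\bigl(F=f,\ N\ge|C|+w(C)\mid\lambda_C\bigr)\le3\theta^{w(C)}.$$
It remains to sum over the cores. By Lemma 2 and $2s\theta\le48k^{-1/15}$,
$$\sum_{C\ne C_0}3\theta^{w(C)}\le3\sum_{w\ge1}(2s\theta)^w=O(k^{-1/15}).\qquad∎$$

## 6. Behaviour of the extremal probabilities

### 6.1 Proof of Theorem 3

By enlarging $c$, we may assume that $k$ is large. Take $\ell=L$. Proposition 2 gives
$$\mathbb P(F\in\mathcal F)\le\bigl(1+O(k^{-1/15})\bigr)\max_C\mathbb P(C\text{ represents a member of }\mathcal F)+3k^{-3L}.\tag{5}$$

For (i), a set representing $f$ has at least $L$ leaves, all carrying essential variables of $f$. This has probability at most $(E(f)/k)^L$.

For (ii), the first $L$ leaves of a representing set carry at most $L-R$ variables. So there is a forest with $R$ edges on these leaves, each edge joining two leaves with the same variable. This has probability at most
$$\binom{\binom L2}{R}k^{-R}\le\frac1{R!}\left(\frac{L^2}{2k}\right)^R.$$
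Both bounds are at least $k^{-L}$, so they absorb the last term of (5).

For sharpness, let $t$ be a disjunction of $L/4$ blocks $(\bullet\lor\bullet)\land(\bullet\lor\bullet)$. Consider the event that $R$ pairs of leaves, lying in $2R$ different blocks, each share a variable, and that there is no other repetition. Its probability is
$$\frac{k^{-R}}{R!}\prod_{i=0}^{R-1}\frac{(L-8i)(L-8i-4)}2\prod_{j=0}^{L-R-1}\left(1-\frac jk\right)\sim\frac1{R!}\left(\frac{L^2}{2k}\right)^R.$$

On this event, the disjunction of two linked blocks is equivalent to
$$\bigl((x\lor a)\land(b\lor c)\bigr)\lor\bigl((\pm x\lor a')\land(b'\lor c')\bigr),$$
which has seven essential variables. According to the sign, it has one of the following restrictions:

- $(x\land b)\lor(\bar x\land b')$, which is not read-once because it is neither increasing nor decreasing in $x$;
- $(a\land b)\lor(b\land x)\lor(x\land b')$, which is not read-once because its minterms form a connected graph that is not complete bipartite, so that it is neither a disjunction nor a conjunction of functions on disjoint variables.

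Restrictions of read-once functions are read-once, so each linked pair of blocks has complexity $8$.

Complexity is additive over disjunctions of non-constant functions on disjoint sets of variables: setting all but one of them to false bounds from below the number of leaves carrying the variables of the remaining one. Thus $L(F)=L$ and $E(F)=L-R$ on this event. ∎

### 6.2 Proof of Theorem 1

Let $p(n,k)$ be the probability that $n$ independent uniform literals include two opposite ones.

**Lemma 4.** *As $n,k\to\infty$, we have $p(n,k)\sim1-e^{-n^2/(4k)}$.*

*Proof.* By passing to subsequences, assume that $n^2/k\to c\in[0,\infty]$. If $\rho$ is the number of repetitions, then $1-p(n,k)=\mathbb E\,2^{-\rho}$.

If $c=0$, use $\frac12\mathbb P(\rho\ge1)\le p(n,k)\le\binom n2/(2k)$ and $\mathbb P(\rho\ge1)\sim n^2/(2k)$. If $0<c<\infty$, the classical birthday limit says that $\rho$ converges in law to a Poisson variable of mean $c/2$, so $1-p(n,k)\to e^{-c/4}$. The case $c=\infty$ follows by monotonicity in $n$. ∎

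Write $k=k_n$ and $L=L(f)$, and take $\ell=L$. The implied constants below depend only on $f$.

**Lower bound.** Let $t_0$ attain $m(f)$, and let $t$ be the disjunction of $t_0$ and a conjunction of $n-L$ leaves. The conjunction computes false with probability $p(n-L,k)$. Hence
$$\mathbb P_{t,k}(F=f)\ge m(f)(2k)^{-L}p(n-L,k),$$
and Lemma 4 applies.

**Upper bound.** Let $t$ be any tree-structure of size $n$. A set of $L$ leaves represents $f$ with probability at most $m(f)(2k)^{-L}$, and a larger set does so with probability $O(k^{-L-1})$. If $n\ge k^{3/4}$, then $p(n,k)\to1$ and (5) suffices.

Assume now that $L<n<k^{3/4}$. By (4) and Lemmas 2 and 3, outside an event of probability $O(k^{-L-1})$, the equality $F=f$ implies that some core $C$ of size exactly $L$ represents $f$. After discarding a further event of probability $O(nk^{-L-1})$, no leaf outside $C$ carries an essential variable of $f$.

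In this situation every subtree hanging from $C$ computes its neutral constant. Otherwise, some assignment of the inessential variables would make one of them controlling, and would reduce $t$ to a tree with fewer than $L$ leaves computing $f$.

Let $\mathcal N_C$ be the event that all subtrees hanging from $C$ compute their neutral constants. It is independent of $\lambda_C$, so
$$\mathbb P(F=f)\le m(f)(2k)^{-L}\sum_{C}\mathbb P(\mathcal N_C)+O(nk^{-L-1}),\tag{6}$$
where the sum is over the cores of size $L$.

A subtree computing a constant contains two opposite literals. Hence $\mathbb P(\bigcup_C\mathcal N_C)\le p(n,k)$.

If $\mathcal N_C$ and $\mathcal N_{C'}$ both hold with $C\ne C'$, then $t_C$ and $t_{C'}$ both compute $F$. This forces a repetition in $C\cup C'$, since otherwise these two trees would have different sets of essential variables. So $\mathbb P(\mathcal N_C\cap\mathcal N_{C'})=O(1/k)$.

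The number of cores is bounded, so Bonferroni's inequality bounds the sum in (6) by $p(n,k)+O(1/k)$. Finally, $n/k=o(p(n,k))$ when $n\to\infty$ and $n<k^{3/4}$. ∎

### 6.3 Proof of Theorem 2

Write $L=L(f)$ and $R=R(f)$. We compare model (E) with a mixture of models (G), through a signed and truncated form of Stam's urn representation of set partitions [12]. Let $\mathbb P_K$ denote the law of $n$ independent uniform literals on $K$ variables.

**Lemma 5.** *Let $\mathcal A_n$ be a set of classes of labellings of $n$ leaves. Suppose that $\mathbb P_K(\mathcal A_n)\le\varepsilon_KK^{-R}$ for all $K\le n$, where $\varepsilon_K\to0$ and $\varepsilon_K$ does not depend on $n$. Then the number of classes in $\mathcal A_n$ with at most $k_n$ variables is $o(\mathrm{Lab}_{n-R,k_n})$.*

*Proof.* Put $\kappa=\min(k_n,n)$ and $c_K=(2K)^n/(2^KK!)$. A class $\omega$ with $j\le\kappa$ variables contains $2^jK!/(K-j)!$ labellings on $K\ge j$ variables. Therefore
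$$\sum_{K\le\kappa}c_K\,\mathbb P_K(\omega)=\sum_{K=j}^{\kappa}\frac{2^{j-K}}{(K-j)!}\in[1,\sqrt e\,].$$

The lower bound shows that the number of classes to be counted is at most $\sum_{K\le\kappa}c_K\varepsilon_KK^{-R}$. The upper bound, applied with $n-R$ leaves and summed over all classes, gives
$$\sum_{K\le\kappa}c_K(2K)^{-R}\le\sqrt e\;\mathrm{Lab}_{n-R,k_n}.$$
For each fixed $K$, we have $c_K=o(c_{K+1})$ as $n\to\infty$. Since $\kappa\to\infty$, bounded values of $K$ contribute a vanishing fraction of this sum, and the lemma follows. ∎

A class of labellings of $L$ leaves with $E(f)$ variables is described by $R$ equations, each identifying a label with an earlier label or its negation, and by the condition that the remaining $E(f)$ variables are distinct. Among the classes on $n$ leaves with at most $k_n$ variables, exactly $\mathrm{Lab}_{n-R,k_n}$ satisfy these $R$ equations.

**Upper bound.** Let $t$ have size $n$, take $\ell=L$, and recall that $C_0$ does not depend on the number of variables. At most $m\langle f\rangle\mathrm{Lab}_{n-R,k_n}$ classes are such that $C_0$ has size $L$ and represents a member of $\langle f\rangle$.

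Let $\mathcal A_n$ be the set of the other classes computing $\langle f\rangle$. Under $\mathbb P_K$, a set of $L$ leaves represents a member of $\langle f\rangle$ with probability $O(K^{-R})$, and a larger set does so with probability $O(K^{-R-1})$. By Proposition 2, $\mathbb P_K(\mathcal A_n)=O(K^{-R-1/15})$, uniformly in $t$. Lemma 5 shows that $\mathcal A_n$ is negligible.

**Lower bound.** Let $t_0$ attain $m\langle f\rangle$, and let $t$ be the disjunction of $t_0$ and a conjunction of $n-L$ leaves. Fix one of the $m\langle f\rangle$ classes on $t_0$, and consider the $\mathrm{Lab}_{n-R,k_n}$ classes on $t$ that satisfy its equations.

Discard those in which $t_0$ has an additional repetition or the conjunction has no opposite pair. For $L<K\le n$, the corresponding event has $\mathbb P_K$-probability at most
$$(2K)^{-R}\left(\frac{L^2}K+1-p(K-L,K)\right)=o(K^{-R}).$$
By Lemma 5, the discarded classes are negligible. The remaining ones compute $\langle f\rangle$, and different classes on $t_0$ give disjoint families. ∎

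### 6.4 Proof of Theorem 4

We may assume that $k$ is large, and we return to the setting of Section 4, with $g$ an arbitrary function. Call a labelling **$r$-bad** for $g$ if:

- $E(F)\le\ell$ and $N<s$;
- there is no set $J$ with fewer than $r$ repetitions such that $F$ is obtained from $g$ by keeping the labels of $J$ and fixing the other inputs to constants.

Suppose that $g$ is computed by a tree over $\Omega$ and that such a set $J$ exists. Fixing the inessential variables as well shows that $L_\Omega(F)<E(F)+r$. Inequality (4) holds for every $g$, since it uses only Proposition 1. It therefore suffices to prove that, for every $g$,
$$\mathbb P(\lambda\text{ is }r\text{-bad for }g)\le\beta^r,\qquad\text{where }\beta=425\,e^4s^4/k.\tag{7}$$

We may assume $\beta\le1$, so that (7) holds for $r\le0$. We use induction on $r$, for all $g$ at once, with a dichotomy borrowed from junta testing [5].

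Put $\gamma=2^{-5s}$. Call $S\subseteq V$ **active** if flipping all inputs of $S$ changes $g$ with probability at least $\gamma$. For an $r$-bad labelling, choose a certificate $U$ with $|U|<s$, and let $\zeta=(\lambda_U(x),z)$ with $x$ and $z$ uniform. The law of $\zeta$ has density at most $2^s$ with respect to the uniform law, and $g(\zeta)\ne F(x)$ with probability at most $\delta$.

**First case: there are no $2s$ disjoint active sets.**

Let $I(S)$ be the probability that resampling the inputs of $S$ changes $g$. This function is subadditive, and every set with $I(S)\ge\gamma$ contains an active set. Hence $J=\{i:I(\{i\})\ge\gamma\}$ has fewer than $2s$ elements.

Split $V\setminus J$ greedily into groups, closing a group as soon as $I$ reaches $\gamma$. There are at most $2s$ groups, each with $I<2\gamma$, so $I(V\setminus J)\le4s\gamma$. Some way of fixing $V\setminus J$ therefore gives a function $g'$ that differs from $g$ on at most a fraction $4s\gamma$ of the cube.

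For an $r$-bad labelling, it follows that
$$\mathbb P_{x,z}\bigl(g'(\zeta)\ne F(x)\bigr)\le\delta+2^s\cdot4s\gamma<2^{-3s}.$$
This event depends on at most $2s+\ell\le3s$ fair bits, so it is empty. Thus $g'(\lambda(x))=F(x)$ for all $x$, and $J$ must have at least $r$ repetitions. The set $J$ is not random, so this has probability at most $(4s^2/k)^r\le\beta^r$.

**Second case: there are disjoint active sets $S_1,\dots,S_{2s}$.**

Let $A_j$ be the set of points at which flipping $S_j$ changes $g$, and let $h_j$ be its indicator divided by its density. Define
$$v(T)=8\,s^{|T|-1}\sum_{j}\hat h_j(T)^2 .$$
By (2) with $D=5s$, we have $\sum_{|T|=d}v(T)\le16\,(5e^2s^2/d)^d$ for $1\le d\le s$.

Consider an $r$-bad labelling. At least $s$ of the sets $S_j$ are disjoint from $U$. For these, flipping $S_j$ preserves the law of $(x,\zeta)$, so $\mathbb P(\zeta\in A_j)\le2\delta$ and $\mathbb E\,h_j(\zeta)\le1/2$.

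Let $\mathcal T$ be the family of non-empty sets $T\subseteq U$ on which every variable occurs an even number of times. Then $\mathbb E\,h_j(\zeta)=1+\sum_{T\in\mathcal T}\pm\hat h_j(T)$. Since $\sum_{\emptyset\ne T\subseteq U}s^{-|T|}\le2$, the Cauchy–Schwarz inequality gives
$$\sum_{T\in\mathcal T}s^{|T|}\hat h_j(T)^2\ge\frac18$$
for each of these indices $j$. Hence $\sum_{T\in\mathcal T}v(T)\ge1$.

A set $T\in\mathcal T$ of size $2m$ can be split into $m$ pairs, each satisfying an equation $\lambda_i=\pm\lambda_{i'}$. Imposing the same equations on the inputs of $g$ gives a function $\tilde g$ with $m$ fewer inputs. The labelling is $(r-m)$-bad for $\tilde g$. Indeed, $F$ is unchanged, the image of $U$ is still a certificate because $T\subseteq U$, and lifting a set $J$ from $\tilde g$ to $g$ adds at most $m$ repetitions.

A set of size $2m$ has at most $(4m)^m$ signed pairings. Each is satisfied with probability $(2k)^{-m}$, and conditionally on this the labels of $\tilde g$ are independent and uniform. The induction hypothesis now yields
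$$\mathbb P(\lambda\text{ is }r\text{-bad})\le\sum_{1\le m\le s/2}16\left(\frac{5e^2s^2}{2m}\right)^{2m}\left(\frac{2m}k\right)^m\beta^{r-m}\le16\,\beta^r\sum_{m\ge1}17^{-m}=\beta^r .$$
This proves (7). ∎

## 7. Conclusion

For a fixed non-constant function, the exponents $L(f)+1$ and $R(f)+1$ of [7] have two different origins. The additional $1$ is due to the Catalan shape, and a suitable tree removes it: always in the quotient model, and exactly when $k_n=O(n^2)$ in the generalised model. The terms $L(f)$ and $R(f)$ are forced by the random labelling, and no tree-structure reduces them.

The range $L\le k^{1/10}$ in Theorem 3 comes from our choice of parameters, and we do not claim that it is optimal. It would be interesting to know whether the bound $\mathbb P_{t,k}(F=f)\le(E(f)/k)^{L(f)}$ holds for every and/or tree-structure and every non-constant $f$, with no error term and no restriction on the complexity. For arbitrary connectives, the best power of $\ell$ in Theorem 4 lies between $2$ and $4$ and remains to be determined.
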